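# REPRESENTATION OF STRUCTURALLY UNSTABLE PLANAR SYSTEMS USING NEURAL NETWORKS: A SUFFICIENT CONDITION AND AN OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Neural Network (NN) represents a Dynamical System (DS) when their vector fields are $C^1$-close, their flows are topologically equivalent, and corresponding trajectories stay close for all time. This paper treats smooth planar DSs on a compact trapping region, and sigmoidal NNs with two state variables. We assume that every equilibrium has a non-zero eigenvalue, that there are finitely many closed orbits, that all degeneracies have finite order, and that separatrix connections join hyperbolic saddles. We prove that such a DS can be represented to any accuracy, without rescaling time, provided that no orbit spirals from a polycycle to a polycycle. An orbit of this kind carries a functional invariant which can prevent representation, even for an analytic DS with hyperbolic equilibria and no closed orbits.

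## 1. Introduction

Recurrent NNs approximate the trajectories of a DS on finite time intervals (Funahashi and Nakamura [2]). Infinite intervals have been reached under stability assumptions. Hanson and Raginsky [3] treat systems which forget their initial state. Ságodi and Park [16] treat Morse–Smale systems and normally hyperbolic continuous attractors, outside a set of initial conditions of small measure, and they match the periods of limit cycles exactly. Hart et al [4] obtain topological conjugacy for structurally stable maps. Pacifico et al [13] impose prescribed equilibria on a network.

Luzardo, Chassiakos and Rumbos [9] asked for a *representation*: a network of the same order as the DS, which has its orbit structure and follows all its trajectories forever, even when the DS is structurally unstable. For scalar systems they proposed matching finitely many derivatives at the equilibria. They left open which further constraints are needed in higher order, and whether a network can meet them.

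The closest planar results concern polynomial fields. Schecter and Singer [17] realize a large class of unstable phase portraits, and Margalef-Bentabol and Peralta-Salas [10] realize limit cycles with given periods and multiplicities. Neither work compares trajectories in time.

We state the problem as follows. Let $D\subset\mathbf R^2$ be a compact connected domain with smooth boundary. Let $f$ be a $C^\infty$ vector field, with flow $\varphi_t$, which points strictly inward on $\partial D$. A field $g$ with flow $\psi_t$ *$\varepsilon$-represents* $f$ if $\|g-f\|_{C^1(D)}<\varepsilon$ and there is a homeomorphism $h$ of $D$, taking oriented orbits of $f$ onto oriented orbits of $g$, such that

$$|\psi_t(h(x))-\varphi_t(x)|<\varepsilon\qquad\text{for all }t\ge0 \tag{1}$$

and all $x\in D$. We call $f$ *representable* if for every $\varepsilon>0$ some network $\varepsilon$-represents it. The $C^1$ requirement is taken from [9]. Note that (1) compares the two systems at equal times and excludes no initial condition.

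We work under the finiteness hypotheses (H1)–(H3) of Section 2. They allow saddle-nodes, weak foci and limit cycles of any finite multiplicity, and any pattern of connections between hyperbolic saddles. The answer turns on *bridges*, that is, orbits which spiral from a polycycle to a polycycle.

- If $f$ has no bridge, it is representable. If it has bridges, a network still achieves topological equivalence, and (1) holds outside an arbitrarily small neighborhood of the polycycles where they start (Theorem 3.2).
- A bridge carries a function which every sufficiently accurate representation must reproduce exactly. Any system with a bridge is arbitrarily close to one which is not representable (Theorem 3.3).
- This obstruction occurs among analytic systems too (Theorem 4.1).

## 2. Flow Equivalence of Planar Differential Equations

We refer to Dumortier et al [1] for the basic planar theory. A *separatrix* is an orbit which bounds a hyperbolic sector of an equilibrium. A *connection* is an orbit which is a separatrix at both ends. By the Poincaré–Bendixson theorem, under (H1) below, a limit set other than an equilibrium or a closed orbit is a closed chain of equilibria and connections. It has a return map on the side from which it is approached. We call the chain, together with that side, a *polycycle*. A *bridge* is an orbit whose $\alpha$- and $\omega$-limit sets are both polycycles.

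Our hypotheses on $f$ in $D$ are the following.

**(H1)** Each equilibrium is hyperbolic, or has non-zero imaginary eigenvalues (a weak focus), or has exactly one zero eigenvalue and finite multiplicity (a semi-hyperbolic point).

**(H2)** Both ends of every connection are hyperbolic saddles.

**(H3)** There are finitely many closed orbits. No closed orbit, polycycle or weak focus has a return map infinitely tangent to the identity.

We write $a\asymp b$ when $a/b$ lies between positive constants. The letter $C$ denotes constants which may change from line to line.

**Theorem 2.1.** Consider a closed chain of connections between hyperbolic saddles of a $C^\infty$ field, with a return map on one side. Let $s>0$ be the distance to the chain along a straight transversal, and put $\zeta=-\log s$. Let $F(\zeta)$ be the return map and $T(\zeta)$ the return time.

(a) As $\zeta\to\infty$, $T'(\zeta)$ has a positive limit, and

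$$F(\zeta)\sim r\zeta+c+\sum_i P_i(\zeta)e^{-\rho_i\zeta}, \tag{2}$$

where $r>0$, the $P_i$ are polynomials and $0<\rho_i\uparrow\infty$. The expansion may be differentiated term by term.

(b) If the field is analytic, $F$ extends holomorphically, with the same expansion, to a sector $\{\operatorname{Re}\zeta>\zeta_*,\ |\operatorname{Im}\zeta|<\operatorname{Re}\zeta\}$. If the expansion is that of the identity, then $F$ is the identity.

*Proof.* Part (a) is Dulac's expansion; see Roussarie [15] and Marín and Villadelprat [11]. Part (b) is due to Ilyashenko [7]. □

Expansion (2) also holds, with $r=1$, on either side of a closed orbit. In that case $T$ is a smooth function of $s$ up to $s=0$.

Suppose that the polycycle, or the side of the closed orbit, is attracting. Put $\zeta_n=F^n(\zeta_0)$. By (2), $(\log F')'=O(e^{-\rho\zeta})$ for some $\rho>0$. Since the intervals $[\zeta_n,\zeta_{n+1}]$ have disjoint interiors, Denjoy's distortion argument gives, uniformly for $\zeta\in[\zeta_0,\zeta_1]$,

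$$\frac{(F^n)'(\zeta)}{(F^n)'(\zeta_0)}=d(\zeta)+O(e^{-\rho\zeta_n}),\qquad (F^n)'(\zeta)\asymp\zeta_{n+1}-\zeta_n, \tag{3}$$

where $d$ is continuous and positive.

We now decompose the phase portrait. An *attracting end* is a sink, the attracting parabolic sector of a saddle-node, an attracting side of a closed orbit, or an attracting polycycle. Each has a *gate* $\Sigma$, a compact transversal curve crossed exactly once by every orbit tending to that end. The gate is a circle, except for a parabolic sector, where it is an arc joining the two bounding separatrices. The set $\bigcup_{t\ge0}\varphi_t(\Sigma)$ is the *collar* of the end.

Repelling ends are defined by reversing time. We also count each component of $\partial D$ as a repelling end. Its gate is its image after a short time, and its collar is the strip swept out in that time. Collars can be shrunk at will, and we take them disjoint.

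Let $S$ be the closed set formed by the equilibria, closed orbits and separatrices. The finitely many components of $D\setminus S$ are called *cells*. The orbits of a cell cross a component $I^-$ of the repelling gates minus $S$, and later a component $I^+$ of the attracting gates minus $S$. These components are circles or open arcs.

An orbit which starts near an endpoint of $I^-$ reaches $I^+$ along a finite chain of separatrices and hyperbolic sectors. By (H2), either all these sectors belong to hyperbolic saddles, or there is only one of them.

The next result describes perturbations which preserve both the orbit structure and the timing. Let $B$ be the union of the polycycles at which bridges start.

**Proposition 2.1.** Assume (H1)–(H3). There is an integer $k$ with the following property. Let $g_\nu\to f$ in $C^k(D)$. Suppose that $g_\nu-f$ has zero $k$-jet on $S$, and vanishes on a fixed neighborhood of the equilibria and on a fixed system of collars. Then, for large $\nu$, there are homeomorphisms $h_\nu$ of $D$ taking oriented orbits of $f$ onto those of $g_\nu$. They tend uniformly to the identity, and

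$$\sup_{x\in D\setminus O,\ t\ge0}|\psi^\nu_t(h_\nu(x))-\varphi_t(x)|\to0$$

for every open set $O\supset B$.

*Proof.* We drop the index $\nu$ and put $\delta=\|g-f\|_{C^k}$, so that

$$|g-f|\le C\delta\,\operatorname{dist}(\cdot,S)^k. \tag{4}$$

The two flows agree on $S$, so $S$ and the cells are invariant under $g$. Fix a cell. For $x\in I^-$ let $\tau(x)$ be the time of flight to $I^+$, and put $y=\varphi_{\tau(x)}(x)$.

*Step 1: between the gates.* We claim that, for small $\delta$,

$$\max_{0\le t\le\tau(x)}|\psi_t(x)-\varphi_t(x)|\le\delta\,e(x), \tag{5}$$

where $e$ is bounded and tends to $0$ at the endpoints of $I^-$. On compact subsets of $I^-$ this is Gronwall's inequality. So let $x$ be at a small distance $s$ from an endpoint.

Suppose first that the chain passes only hyperbolic saddles. By $C^1$ linearization (Hartman [5]), we have $\tau(x)\le c_1|\log s|$ and the orbit stays within $O(s^{c_2})$ of $S$. Here $c_1,c_2>0$ depend only on the eigenvalues. Let $\Lambda$ be a common Lipschitz constant of the fields. By (4) and Gronwall's inequality, the left side of (5) is $O(\delta s^{kc_2-\Lambda c_1})$. This suffices for large $k$.

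Suppose next that the chain passes one semi-hyperbolic point. Near that point $g=f$, and in suitable coordinates (Takens [18])

$$\dot u=a(u),\qquad\dot v=b(u)v,\qquad |a(u)|\asymp|u|^m,\quad b(0)\ne0. \tag{6}$$

After a bounded time the two orbits are in this chart, at distance $\asymp s$ from the incoming separatrix and $O(\delta s^k)$ from each other.

If $b(0)>0$, the passage lasts $O(|\log s|)$. If $b(0)<0$, the initial value satisfies $|u_0|\asymp s$ and the passage lasts $O(s^{1-m})$. In that case $\partial u/\partial u_0=a(u)/a(u_0)=O(s^{-m})$, and the derivatives of $v=v_0\exp\int b(u)\,dt$ are $O(s^{1-2m})$.

In both cases $\|D\varphi_t\|=O(s^{-c_3})$ during the passage, with $c_3$ depending only on $f$. The orbits therefore remain $O(\delta s^{k-c_3})$ apart. The rest of the flight takes a bounded time, at a distance from $S$ which tends to $0$ with $s$. This proves (5).

Consequently the $g$-orbit of $x$ reaches the attracting gate at a time $\tau'(x)$ and a point $y'$, both continuous in $x$, with

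$$|\tau'-\tau|+|y'-y|\le C\delta\,e(x). \tag{7}$$

The orbit cannot pass beyond an endpoint of $I^+$. Indeed, the same estimates hold for $f+\lambda(g-f)$, $0\le\lambda\le1$. The crossing point with the slightly prolonged gate moves continuously with $\lambda$ and never lies on $S$.

*Step 2: inside a collar.* For nearby points $y,y'$ of an attracting gate we construct an increasing homeomorphism $\vartheta=\vartheta_{y,y'}$ of $[0,\infty)$ with these properties:

(i) $\vartheta$ is continuous in $(y,y',t)$, and is the identity when $y=y'$;

(ii) $|\varphi_{\vartheta(t)}(y')-\varphi_t(y)|\to0$ as $t\to\infty$, uniformly in $y,y'$;

(iii) if the end is not a polycycle, $\sup_t|\vartheta(t)-t|\to0$ as $|y-y'|\to0$.

For a sink or a parabolic sector take $\vartheta(t)=t$.

For a closed orbit, let $t_n,t_n'$ be the times of corresponding crossings of a transversal, and $s_n,s_n'$ their positions. If $y'$ is near $y$, then $s_{n+1}<s_n'<s_{n-1}$. The return time is Lipschitz in $s$, so the increments of $t_n'-t_n$ are at most $C(s_{n-1}-s_{n+1})$. These bounds telescope. Hence $t_n'-t_n$ converges uniformly to a continuous function $\beta(y,y')$, which vanishes when $y=y'$. Take $\vartheta(t)=t+\beta\min(t,1)$.

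For a polycycle, place a transversal on each connection and let $\vartheta$ match corresponding crossing times. Suppose that corresponding passages between consecutive transversals last $T$ and $\tilde T$. Give $\vartheta$ slope one during the first and the last $\min(T,\tilde T)/3$ units of time, and make it affine in between. This defines $\vartheta$ beyond a fixed time $t_*$, and we extend it linearly to $[0,t_*]$.

In a late passage, two corresponding points are either within the same bounded time of a transversal, and so near the same point of a connection, or both near the saddle. This gives (ii).

In every case, (i) and (ii) imply

$$\sup_{t\ge0}|\varphi_{\vartheta(t)}(y')-\varphi_t(y)|\to0\quad\text{as }|y-y'|\to0. \tag{8}$$

*Step 3: the homeomorphism.* If the attracting end of the cell is not a polycycle, put, for $x\in I^-$,

$$h(\varphi_t(x))=\begin{cases}\varphi_t(x),&t\le0,\\ \psi_{t\tau'/\tau}(x),&0\le t\le\tau,\\ \varphi_{\vartheta(t-\tau)}(y'),&t\ge\tau.\end{cases}$$

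If it is a polycycle, carry out the whole construction in reversed time, starting from $I^+$. In a collar of $\partial D$ we then take $\vartheta(t)=t$. On $S$ let $h$ be the identity.

Since $g=f$ on the collars, $h$ maps orbits of $f$ onto orbits of $g$. On each cell it is continuous and injective, and its image is an open subset of the cell.

If $\varphi_t(x)$ approaches $S$, then $x$ approaches an endpoint or $|t|\to\infty$. By (5), (7), (8) and (ii), the displacement of $h$ then tends to $0$. So $h$ is continuous on $D$, and the image of a cell is also closed in that cell. Hence $h$ is a homeomorphism of $D$. The same estimates give $h\to\mathrm{id}$ as $\delta\to0$.

Finally, $h(\varphi_t(z))=\psi_{t+\Delta}(h(z))$ for some lag $\Delta=\Delta(z,t)$. By (7) and (iii), $\Delta\to0$ uniformly on each cell which does not consist of bridges. In a cell of bridges, a point $z\notin O$ leaves the repelling collar within a bounded time. There (7) and (i) give $\Delta\to0$ uniformly for $t\ge0$. Since $g$ is bounded, the result follows. □

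## 3. Dynamical neural networks and their capabilities to represent planar systems

As in [9], a dynamical neural network (DNN) of order two is a system

$$\dot x=N(x)=\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+\theta_i),\qquad\sigma(z)=\frac1{1+e^{-z}}, \tag{9}$$

with $x,c_i,w_i\in\mathbf R^2$ and $\theta_i\in\mathbf R$. We need one static property of these networks.

**Theorem 3.1.** The fields (9) form a linear space which is dense in $C^\infty(D,\mathbf R^2)$.

*Proof.* See Hornik et al [6] or Pinkus [14]. □

Our main result is the following.

**Theorem 3.2.** Let $f$ satisfy (H1)–(H3). Given $\varepsilon>0$, $q\ge1$ and an open set $O\supset B$, there are a DNN $N$ and a homeomorphism $h$ of $D$ such that:

(a) $\|N-f\|_{C^q(D)}<\varepsilon$ and $|h(x)-x|<\varepsilon$ on $D$;

(b) $h$ takes oriented orbits of $f$ onto oriented orbits of $N$;

(c) (1) holds for every $x\in D\setminus O$.

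In particular, if $f$ has no bridge, then $f$ is representable.

A network is analytic, so in general it cannot satisfy the hypotheses of Proposition 2.1 itself. We show that finitely many constraints make it conjugate to a field which does. Here a conjugacy always preserves time.

Three lemmas are needed. In them a *$C^R$ family* $g_\mu$ is jointly $C^R$ in $x$ and in a small finite dimensional parameter $\mu$, and satisfies $g_0=f$. To *cut off* a map $\Phi$ near the identity is to replace it by $\mathrm{id}+\chi\cdot(\Phi-\mathrm{id})$, where $\chi$ is a bump function.

**Lemma 3.1.** Let $p$ be a hyperbolic equilibrium, or a semi-hyperbolic one of finite multiplicity. For every $K$ there is $R$ such that, if $g_\mu$ is a $C^\infty$ family and $g_\mu-f$ has zero $R$-jet at $p$, then $\Phi_\mu^*g_\mu=f$ near $p$ for some $C^K$ family of local diffeomorphisms fixing $p$.

*Proof.* The hyperbolic case is Sternberg's theorem with parameters (Ilyashenko and Yakovenko [8]).

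In the other case, Takens' theorem with parameters [8, 18] gives a $C^R$ family of charts centered at $p$ in which $g_\mu$ has the form (6), with coefficients $a_\mu,b_\mu$. The transition $\Theta$ from the chart for $0$ to the chart for $\mu$ carries one normal form to the other, up to an error $O(|x|^{R+1})$.

Write $\Theta(u,0)=(\xi(u),\upsilon(u))$. Then $\xi'a_0-a_\mu(\xi)$ and $\upsilon'a_0-b_\mu(\xi)\upsilon$ are $O(u^{R+1})$. The second relation gives $\upsilon'(0)=0$, so $\xi'(0)\neq0$. After the change of variable $\xi$, the first relation gives $a_\mu-a_0=O(u^{R+1})$.

Up to terms of order $R$, the divergences $a'+b$ of the two normal forms differ by the derivative of $\log|\det D\Theta|$ along the flow. On $v=0$ this derivative is $O(u^m)$. Hence $b_\mu-b_0=O(u^m)$.

Put $a^\lambda=a_0+\lambda(a_\mu-a_0)$. The isotopy generated, for $0\le\lambda\le1$, by the field

$$a^\lambda(u)\int_0^u\frac{a_\mu-a_0}{(a^\lambda)^2}$$

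pulls $a_\mu$ back to $a_0$. It is tangent to the identity to high order, so we still have $b_\mu-b_0=O(u^m)$. The substitution $v\mapsto v\exp\left(-\int_0^u(b_\mu-b_0)/a_0\right)$ then replaces $b_\mu$ by $b_0$. The number of derivatives lost depends only on $m$. □

Next let $\Gamma$ be a compact arc of a regular orbit. Take coordinates $(t,s)$ in a thin box around it, with $f=\partial_t$ and $\Gamma=[0,\ell]\times\{0\}$. The *discrepancy* of $g$ along $\Gamma$ is

$$w(s)=\psi_\ell(0,s)-(\ell,s)\in\mathbf R^2.$$

Its two components are the errors in time and in position.

**Lemma 3.2.** Let $g_\mu$ be a $C^R$ family equal to $f$ near the endpoints of $\Gamma$. Suppose that the discrepancies have zero $K$-jet at $s=0$, where $K<R$. Then $\Phi_\mu^*g_\mu-f$ has zero $K$-jet on $\Gamma$ for some $C^R$ family of diffeomorphisms supported in the box. Moreover, $\Phi_\mu=\mathrm{id}$ whenever $g_\mu=f$ on the box.

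*Proof.* Put $\Psi(t,s)=\psi_t(0,s)$ and $\Theta(t,s)=(t,s)+\chi(t)w(s)$, where $\chi=0$ near $0$ and $\chi=1$ near $\ell$. Then $\Phi=\Psi\circ\Theta^{-1}$ is the identity near both endpoints, and

$$\Phi^*g=\Theta_*\partial_t=f+(\chi'w)\circ\Theta^{-1}.$$

It remains to cut off $\Phi$ in the variable $s$. □

At $g=f$, the derivative of $w$ in the direction of a field $e$ is $\int_0^\ell e(t,s)\,dt$. Consider the fields $s^i\partial_t$ and $s^i\partial_s$, $0\le i\le K$. Multiply them by a bump function of $t$ with integral one, and by a bump function of $s$ equal to one near $0$. Their coefficients then control the $K$-jet of $w$ with an invertible derivative. We call them *test fields of order $K$*. They can be supported near any point of the orbit.

The third lemma uses the wave operator method of Nelson [12].

**Lemma 3.3.** Assume (H1)–(H3), and fix the collar of an end whose limit set $L$ is a closed orbit, a polycycle or a weak focus. For every $j$ there is $K$ with the following property. Let $g_\mu$ be a $C^K$ family such that $g_\mu-f$ has zero $K$-jet on $L$. Then there are homeomorphisms $\Phi_\mu$ of $D$ such that:

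(a) $\Phi_\mu$ is the identity off the collar, and a $C^j$ family of diffeomorphisms on it;

(b) $\Phi_\mu^*g_\mu=f$ on a fixed smaller collar;

(c) $\Phi_\mu\to\mathrm{id}$ uniformly as $\mu\to0$, and $\Phi_\mu=\mathrm{id}$ whenever $g_\mu=f$ on the collar.

*Proof.* Suppose that the end is attracting, and let $A=\bigcup_{0\le t\le4}\varphi_t(\Sigma)$. We claim that, for one of the functions $\omega(t)=t,\ \sqrt t,\ \log t$,

$$\operatorname{dist}(\varphi_t(y),L)\le Ce^{-\omega(t)/C},\qquad\|D\varphi_t(y)^{\pm1}\|\le e^{C\omega(t)} \tag{10}$$

for $y\in A$ and $t\ge2$.

By (2) and (H3) there are three cases:

- if $r>1$, then $\zeta_n\asymp r^n$;
- if $r=1$ and $c>0$, then $\zeta_n\asymp n$;
- otherwise $e^{-C\zeta}\le F(\zeta)-\zeta\le e^{-\zeta/C}$, and $\zeta_n\asymp\log n$.

For a polycycle the $n$-th lap lasts $\asymp\zeta_n$. During that lap we therefore have $\zeta_n\asymp t$, $\sqrt t$ or $\log t$, respectively. For a closed orbit $t\asymp n$, so $\zeta_n\asymp t$ or $\log t$. This defines $\omega$. The $n$-th lap stays within $Ce^{-\zeta_n/C}$ of $L$, which is the first inequality.

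Now write the derivative of the flow after $n$ complete laps in the frame formed by $f$ and the transversal. The matrix is triangular. Its diagonal entries are $1$ and $e^{\zeta_0-\zeta_n}(F^n)'$, and by (3) the latter lies between $e^{-C\zeta_n}$ and $e^{C\zeta_n}$. The remaining entry is bounded by $C\sum_{i<n}|T'(\zeta_i)|(F^i)'=O(\zeta_n)$. An incomplete lap lasts $O(\zeta_n)$ and contributes a factor $e^{O(\zeta_n)}$. This proves (10).

A weak focus becomes a closed orbit in polar coordinates, and the change of coordinates costs another factor $e^{O(\zeta_n)}$. So (10) holds there too.

Since $t\le e^{C\omega(t)}$, variation of constants in the higher variational equations gives $\|D^i\varphi_t\|\le e^{C_i\omega(t)}$ on $A$ for every $i$. Put

$$Y(t,y)=D\varphi_t(y)^{-1}\,(g_\mu-f)(\varphi_t(y)). \tag{11}$$

A curve $\varphi_t(y(t))$ is a trajectory of $g_\mu$ exactly when $\dot y=Y(t,y)$. Given $M$, we can choose $K$ so large that $|Y|\le C|\mu|e^{-M\omega(t)}$, and that all derivatives of $Y$ in $(y,\mu)$ up to order $j+1$ are $O(e^{-M\omega(t)})$.

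For large $M$ these bounds are integrable. So, for $x\in A'=\bigcup_{1\le t\le3}\varphi_t(\Sigma)$ and small $\mu$, there is a unique solution in $A$ with $y(\infty)=x$. The map $W_\mu(x)=y(0)$ is $C^j$ in $(x,\mu)$, and $W_0=\mathrm{id}$. By (10),

$$|\psi_t(W_\mu(x))-\varphi_t(x)|\le C|\mu|/(1+t). \tag{12}$$

The curve $\varphi_u(y(t+u))$ solves the same equation and has limit $\varphi_u(x)$. Hence $W_\mu\circ\varphi_u=\psi_u\circ W_\mu$. Use this relation to extend $W_\mu$ forward along the orbits, and cut it off to the identity across the first half of $A'$.

The collar is forward invariant under $g_\mu$, because its boundary consists of the gate and the invariant set $L$. So the resulting map $\Phi_\mu$ is a local diffeomorphism of the collar into itself. By (12) its displacement is $O(|\mu|)$ and tends to $0$ at $L$. It is therefore proper, hence a covering. Points near the gate have one preimage, so it is bijective. Extend it by the identity. □

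*Proof of Theorem 3.2.* Fix a system of collars, and let $k$ be given by Proposition 2.1. Each step below loses finitely many derivatives, so we choose the orders backwards. First take $j$ large with respect to $k$. Then take $K\ge j$ as in Lemma 3.3. Finally take $R\ge K$ so that Lemma 3.1 gives smoothness large with respect to $K$.

Choose three finite sets of smooth fields, with the supports at different places disjoint:

1. at each equilibrium, cut-off monomials whose $R$-jets form a basis of all $R$-jets;
2. on each connection and closed orbit, the test fields of order $K$;
3. on each other separatrix, the test fields of order $k$, supported outside the closed collars.

Call these fields $e_i$, and group their coefficients as $a=(a^{(1)},a^{(2)},a^{(3)})$.

Every smooth field $e$ lies on a $C^\infty$ curve $e^\lambda$ such that $e^0=e$ and $e^{1/\nu}$ is a network for each $\nu\ge1$. To see this, take bump functions $\chi_\nu(\lambda)$ with disjoint supports in $(0,\infty)$ and $\chi_\nu(1/\nu)=1$. By Theorem 3.1 there are networks $n_\nu$ with $\|\chi_\nu\|_{C^\nu}\|n_\nu-e\|_{C^\nu}\le2^{-\nu}$. Put $e^\lambda=e+\sum_\nu\chi_\nu(\lambda)(n_\nu-e)$.

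The $C^\infty$ family

$$G_{\lambda,a}=f^\lambda+\sum_i a_ie_i^\lambda$$

thus consists of networks whenever $\lambda=1/\nu$. We determine $a$ as a function of $\lambda$, conjugating the family as we go.

*Step 1: equilibria.* Require that $G-f$ have zero $R$-jet at every equilibrium. This linear system determines $a^{(1)}$ as a smooth function of the other parameters, and the function vanishes at $\lambda=0$.

Apply Lemma 3.1 at every equilibrium other than a weak focus. At $\lambda=0$ the family equals $f$ near the equilibria. We may therefore replace $\Phi_{\lambda,a}$ by $\Phi_{\lambda,a}\circ\Phi_{0,a}^{-1}$, and then cut it off. The conjugated family equals $f$ near these equilibria, and is unchanged at $\lambda=0$.

*Step 2: connections and closed orbits.* Near one point of each closed orbit, away from the test fields, conjugate the family to $f$ by the cut-off flow box map $(t,s)\mapsto\psi_t(0,s)$. Along each connection and closed orbit the family now differs from $f$ only near a compact arc $\Gamma$, and equals $f$ near the endpoints of that arc.

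Require that the discrepancies along these arcs have zero $K$-jet. At $\lambda=0$ these jets depend only on $a^{(2)}$. They vanish at $a^{(2)}=0$ and have invertible derivative there. The implicit function theorem gives $a^{(2)}$ as a function of $(\lambda,a^{(3)})$ which vanishes at $\lambda=0$.

After applying Lemma 3.2, the family has the $K$-jet of $f$ on every connection, closed orbit and equilibrium.

*Step 3: collars.* Apply Lemma 3.3 to all ends at closed orbits, polycycles and weak foci. Near a limit set $L$, this replaces $g-f$ by zero on a set whose boundary lies in $L$. Since $g-f$ has zero $K$-jet on $L$, the new family is $C^{j-1}$ on all of $D$.

Near $\partial D$, conjugate by the cut-off map $\varphi_t(x)\mapsto\psi_t(x)$, $x\in\partial D$. The family now equals $f$ on a smaller collar of every end. At $\lambda=0$ it is still $f+\sum a_i^{(3)}e_i$.

*Step 4: the other separatrices.* Along each of them the family differs from $f$ only near a compact arc, and equals $f$ near the endpoints of that arc. Require that the discrepancies along these arcs have zero $k$-jet. As in Step 2, this determines $a^{(3)}(\lambda)$ with $a^{(3)}(0)=0$. Apply Lemma 3.2 in thin disjoint boxes. Then shrink the collars and the neighborhoods of the equilibria so that they avoid the boxes.

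The networks $N_\nu=G_{1/\nu,\,a(1/\nu)}$ tend to $f$ in $C^\infty(D)$. They are conjugate, by homeomorphisms $\Phi_\nu\to\mathrm{id}$ of $D$, to fields $g_\nu$ which satisfy the hypotheses of Proposition 2.1. Take $N=N_\nu$ and $h=\Phi_\nu\circ h_\nu$ with $\nu$ large. □

**Corollary 3.1.** Let $f$ be analytic, with $\det Df\ne0$ at every equilibrium in $D$. If $f$ has no annulus of closed orbits and no bridge, then it is representable.

*Proof.* (H1) and (H2) are immediate. By analyticity and Theorem 2.1(b), a return map infinitely tangent to the identity is the identity, and this would give an annulus of closed orbits. Infinitely many closed orbits would accumulate on an equilibrium, a closed orbit or a closed chain of connections with such a return map. So (H3) holds. □

*Remark 1.* Steps 1, 2 and 4 list the new constraints asked for in [9], for the present class of systems. Once $\nu$ is fixed, they are met by adjusting only the outer weights $c_i$, as in the scalar case. The proof applies to any dense linear space of smooth fields. Examples are the polynomial fields, and networks with any smooth non-polynomial activation [14].

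*Remark 2.* (H3) cannot simply be dropped. Suppose that $f$ has an annulus of closed orbits of a common period $T$. For small $\varepsilon$, (1) forces the corresponding orbits of the network to have period $T$. Then $\psi_T$ is the identity on an open set, hence on $D$ by analyticity. This is impossible for a field which points inward on $\partial D$.

We now show that bridges are a real obstruction. Takens [19] observed that the passage times near an attracting polycycle determine numerical invariants of conjugacy. Here they determine a coordinate on the space of orbits. Comparing the coordinates from the two ends of a bridge gives a function, much as with Mather's invariant of interval diffeomorphisms (see Yoccoz [20]).

Consider a bridge of a smooth field between polycycles with hyperbolic vertices. Let $I=[x_0,x_1]$ be a short straight transversal across it, meeting each orbit at most once. For a function $a$ on $I$ write

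$$[a]=\frac{a-a(x_0)}{a(x_1)-a(x_0)}.$$

Let $t_n(x)$ and $\zeta_n(x)$ be the times and the coordinates of the successive crossings of a transversal to the attracting polycycle, numbered continuously in $x\in I$.

**Lemma 3.4.** We have $|t_n(x_1)-t_n(x_0)|\to\infty$. Both $[t_n]$ and $[\zeta_n]$ converge uniformly to the same $C^1$ diffeomorphism $A_+:I\to[0,1]$, and $\|[\zeta_n]-A_+\|=O(e^{-\rho\min\zeta_n})$. If the field is analytic, so is $A_+$.

*Proof.* The statements about $[\zeta_n]$ follow by integrating (3). Next,

$$t_n'=t_0'+\sum_{i<n}T'(\zeta_i)\,\zeta_i'.$$

The $\zeta_i'$ all have the same sign, and $\sum|\zeta_i'|\asymp\sum(\zeta_{i+1}-\zeta_i)=\infty$. Also $T'$ has a positive limit. Therefore $|t_n'|\to\infty$, and $t_n'(x)/t_n'(x_0)$ has the same uniform limit as $\zeta_n'(x)/\zeta_n'(x_0)$.

In the analytic case fix a large real $\zeta_0$, and put $d_i=(F^i)'(\zeta_0)\le C\zeta_i$. By Theorem 2.1(b) and Cauchy's estimates, $|F''/F'|\le Ce^{-\rho\operatorname{Re}\zeta}$ in a smaller sector.

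Suppose that $|(F^i)'|\le2d_i$ for $i<n$ on a complex disc of small radius $\delta$ about $\zeta_0$. The $i$-th image of the disc lies within $2\delta d_i$ of $\zeta_i$, so it lies in the sector and has real part at least $\zeta_i/2$. On the disc we obtain

$$\left|\log\frac{(F^n)'}{d_n}\right|\le C\delta\sum_i(\zeta_{i+1}-\zeta_i)e^{-\rho\zeta_i/2}.$$

The series converges, since $\zeta_{i+1}\le C\zeta_i$. For small $\delta$ the right side is less than $\log2$, so the bound $|(F^n)'|\le2d_n$ holds for all $n$ by induction. By Vitali's theorem, the limit in (3) is analytic. □

Reversing time gives a second coordinate $A_-$. We call $M_{f,I}=A_+\circ A_-^{-1}:[0,1]\to[0,1]$ the *modulus* of the bridge.

**Theorem 3.3.** Let $f$ have a bridge between polycycles with hyperbolic vertices.

(a) If $\varepsilon$ is small and a smooth field $g$ $\varepsilon$-represents $f$, then $M_{g,I'}=M_{f,I}$ for a segment $I'$ near $I$. In particular, $f$ is representable only if $M_{f,I}$ is analytic.

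(b) There are non-representable fields arbitrarily $C^\infty$-close to $f$ which equal $f$ outside an arbitrarily small disc about a point of the bridge.

*Proof.* (a) By (1) at $t=0$, $h$ is $\varepsilon$-close to the identity. It maps the two polycycles to polycycles of $g$, whose vertices are hyperbolic because $g$ is $C^1$-close to $f$.

For $x\in I$, move $h(x)$ along its $g$-orbit, for a time $O(\varepsilon)$, to a point $\pi(x)$ on the line of $I$. The map $\pi$ is continuous and injective. Put $I'=\pi(I)$.

The $f$-orbit of $x$ passes near $x$ only once. Since $h$ is close to the identity, every point of the $g$-orbit of $\pi(x)$ within $\varepsilon$ of $x$ is within time $O(\varepsilon)$ of $\pi(x)$. By (1), $\psi_u(h(\varphi_{-u}(x)))$ is such a point for every $u\ge0$. Applying (1) at $\varphi_{-u}(x)$ for arbitrarily large $u$, we obtain

$$|\psi_t(\pi(x))-\varphi_t(x)|\le C\varepsilon\qquad\text{for all }t\in\mathbf R. \tag{13}$$

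Take a small flow box of $f$ at a regular point of either polycycle, with a transversal in its middle. By (13), for large $|t|$ the $g$-orbit crosses this transversal once during each passage of the $f$-orbit through the box, and at no other time. Corresponding crossing times thus differ by a bounded amount.

The denominators in $[t_n]$ tend to infinity, so Lemma 3.4 gives $A_\pm^g\circ\pi=A_\pm^f$. The two moduli are therefore equal. For a network the modulus is analytic, again by Lemma 3.4.

(b) Take $I$ inside the disc. If $M_{f,I}$ is not analytic, $f$ itself will do. Otherwise, modify $f$ in a flow box just after $I$, so that the transition across the box is composed with a diffeomorphism $\kappa\ne\mathrm{id}$. Choose $\kappa$ close to the identity and supported in the interior of $I$. The new modulus is $A_+\circ\kappa\circ A_-^{-1}$. It agrees with $M_{f,I}$ on an interval but not everywhere, so it is not analytic. □

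## 4. An analytic example

Theorem 3.3(b) uses perturbations which are not analytic. We now show that analytic systems can also fail to be representable.

Let $H(x,y)=y^2/2+V(x)$, where

$$V(0)=0,\qquad V'(x)=(x^2-9)(x^2-4)(x+1).$$

The function $H$ has saddles at $x=\xi_1=-2$ and $x=\xi_2=2$ on the axis $y=0$. Their values $v_i=V(\xi_i)$ satisfy

$$\max\{V(-3),V(-1)\}<v_1<V(3)<v_2.$$

Each level $H=v_i$ is a figure eight, and the first lies inside the left loop of the second. Put

$$Q=(H-v_1)(H-v_2),\qquad\kappa_i=\frac{V'}{x-\xi_i},\qquad E_i=\left(\frac{V-v_i}{x-\xi_i},\ \frac{y\kappa_i}2\right).$$

These are polynomials, and $E_i\cdot\nabla H=\kappa_i(H-v_i)$. On $D=\{H\le v_2+1\}$ consider

$$f_u=(y,-V')-(Q+uQ^K)\nabla H-\eta\left[(H-v_2)\kappa_1E_1+(H-v_1)\kappa_2E_2\right].$$

Here $\eta>0$ is small and fixed, and $K\ge2$. The function $u$ is a small element of the Banach space $\mathcal A$ of bounded holomorphic functions on a complex ball containing $D$ which are real at real points. Along trajectories,

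$$\dot H=-Q\left[(1+uQ^{K-1})|\nabla H|^2+\eta(\kappa_1^2+\kappa_2^2)\right]. \tag{14}$$

Hence $f_u$ points inward on $\partial D$, the two figure eights are invariant, and there are no closed orbits. The equilibria are the five critical points of $H$, and all are hyperbolic. The region $\Omega$ between the small figure eight and the loop around it is filled with bridges.

The linear parts at the saddles do not depend on $u$. Their traces are $\eta(v_2-v_1)V''(\xi_1)^2>0$ and $-\eta(v_2-v_1)V''(\xi_2)^2<0$. So at both ends of the bridges the exponent $r$ in (2), taken in the direction of approach, exceeds one and is independent of $u$.

**Theorem 4.1.** For large $K$ there is a ball about $0$ in $\mathcal A$ such that, for every $u$ in a residual subset of the ball, $f_u$ is not representable.

*Proof.* Let $\Pi$ be a segment of the half-line $\{y=0,\ x<-3\}$ which crosses both figure eights in its interior. It is transversal to $f_u$. Take a short segment $I\subset\Pi\cap\Omega$, and write $M_u=M_{f_u,I}\in C[0,1]$. We compare the size of two sets of moduli.

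*The moduli available to networks.* Let a network $N$ $\varepsilon$-represent some $f_u$, with $\varepsilon$ small. Let $p$ list its weights, the endpoints of $I'$, and the two points where its polycycles cross $\Pi$. Parametrize $I'$ affinely by $[0,1]$, and use $\Pi$ as the transversal at both ends.

By (13), the lap times of $N$ and $f_u$ differ by a bounded amount. So $|t_n|\asymp\zeta_n\asymp r^n$ for $N$ as well. By Lemma 3.4 and (3), there is an integer $m$ such that $N$ has at most $m$ neurons, $|p|\le m$, and, at both ends and for all $n\ge m$,

$$|t_n|,\ \zeta_n\le mr^n,\quad|\zeta_n(1)-\zeta_n(0)|\ge1,\quad\|[\zeta_n]-A_\pm\|\le e^{-r^n/m},\quad\tfrac1m\le A_\pm'\le m.$$

Let $p$ and $\tilde p$ satisfy these conditions with the same $m$. By Gronwall's inequality, their trajectories differ by at most $e^{Cr^n}|p-\tilde p|$ for $|t|\le mr^n+1$. The crossings are uniformly transversal, stay away from the ends of $\Pi$, and lie at distance at least $e^{-mr^n}$ from the limit point. So, with a larger $C$, the same bound holds for $[\zeta_n]$ whenever it is less than one. Hence

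$$\|A_\pm-\tilde A_\pm\|\le2e^{-r^n/m}+e^{Cr^n}|p-\tilde p|\qquad(n\ge m).$$

Choose the largest $n$ with $e^{Cr^n}\le|p-\tilde p|^{-1/2}$. This shows that $A_\pm$, and therefore the modulus, are Hölder functions of $p$. The moduli obtained for a given $m$ thus lie in a closed set $\mathcal M_m\subset C[0,1]$ of finite upper box dimension. By Theorem 3.3, if $f_u$ is representable then $M_u\in\bigcup_m\mathcal M_m$.

*The moduli of the family.* The bracket in (14) has a positive lower bound on $\overline\Omega$. So $|Q|\le Ce^{-c|t|}$ along the orbits which start near $I$, for some $c>0$. The derivatives of the flow up to order three grow at most exponentially. Both rates can be taken independent of $K$ and $u$, provided that the radius of the ball is chosen after $K$.

Fix $u_0$ in the ball, and use (11) with $f=f_{u_0}$ and $g=f_u$. For large $K$, the field $Y$ and its first two derivatives are $O(\|u-u_0\|e^{-M|t|})$ near $I$, with $M$ as large as we need. Also $Y$ is linear in $u-u_0$.

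As in Lemma 3.3, we obtain local conjugacies $W_u^\pm$ near $I$ by solving from $t=\pm\infty$. They are $C^1$ in the point and in $u$, and satisfy (12) in the corresponding direction of time. Regard the coordinates $A_\pm$ of $f_{u_0}$ as first integrals near $I$. By (12) and Lemma 3.4, those of $f_u$ are $A_\pm\circ(W_u^\pm)^{-1}$, up to affine normalization.

It follows that $u\mapsto M_u$ is continuous, and that each value $M_u(z)$ is $C^1$ in $u$. The normalizations contribute an operator of rank at most four to the derivative. Apart from this, the derivative at $u_0$ in the direction $\tilde u$, evaluated at $z=A_-(x)$, is

$$-\int_{-\infty}^{\infty}dA_+(x)\,D\varphi_t(x)^{-1}\,(\tilde u\,Q^K\nabla H)(\varphi_t(x))\,dt.$$

This is the integral of $\tilde u$ against a finite measure carried by the orbit of $x$. The measure is not zero, since $\nabla H$ is transversal to the flow on $I$. Different orbits give mutually singular measures. As $\mathcal A$ is dense in $C(D)$, these measures are linearly independent functionals on $\mathcal A$.

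The derivative therefore has infinite rank. For every $n$ there are points $z_1,\dots,z_n$ such that $u\mapsto(M_u(z_1),\dots,M_u(z_n))$ is a submersion at $u_0$. So the moduli of any open set of parameters $u$ form a set of infinite box dimension.

Each set $\{u:M_u\in\mathcal M_m\}$ is thus closed and has empty interior. Baire's theorem completes the proof. □

These systems satisfy (H1)–(H3). By Theorem 3.2, networks reproduce their phase portraits and follow every trajectory which starts outside a given neighborhood of the small figure eight. Theorem 4.1 shows that, for generic $u$, this neighborhood cannot be removed.

## 5. Conclusions

For planar systems on a trapping region which satisfy (H1)–(H3) and have no bridge, a second order DNN can reproduce the orbit structure and follow every trajectory at equal times. It is enough to match finitely many derivatives at the equilibria and finitely many derivatives of one discrepancy on each separatrix and closed orbit. A bridge imposes a further constraint which is a whole function, and finite networks cannot always satisfy it.

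We have not treated equilibria with two zero eigenvalues, connections which end at semi-hyperbolic points, or general annuli of closed orbits. The negative results use the $C^1$ closeness required in the definition of representation. The proof of Theorem 3.2 gives no bound on the number of neurons.
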